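# A Short Proof of Strong Consistency for Nearest Neighbor Regression with Bounded Censored Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the weighted nearest neighbor estimate of $m(x)=E(Y|X=x)$ when the bounded response $Y$ is censored from the right. The censoring variable is independent of $(X,Y)$, and its distribution function $G$ is continuous with $G(\tau)<1$, where $\tau$ is the right endpoint of $Y$. Zheng [4] transformed the responses using the Kaplan–Meier estimator of $G$, truncated at the known level $G(\tau)$. He obtained strong consistency when the weights satisfy the conditions of Chen [3] and the transformation is unbiased, bounded and continuous in $G$.

We give a short, self-contained proof of this theorem, at almost every $x$ and for every distribution of $X$. Two applications of Hoeffding's inequality settle the case of known $G$. The truncation then makes the error from estimating $G$ uniformly small over the whole sample.

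---

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. in $R^d\times R$. Write $\mu$ for the law of $X$ and $m(x)=E(Y|X=x)$. Given a norm on $R^d$ and a point $x$, list the indices $1,\dots,n$ as $R_1,\dots,R_n$ so that

$$\|X_{R_1}-x\|\le\|X_{R_2}-x\|\le\cdots\le\|X_{R_n}-x\|,\tag{1}$$

with the smaller index first in case of a tie. The nearest neighbor estimate of Stone [1] is $\sum_{i=1}^nV_{ni}Y_{R_i}$, where $V_{ni}\ge0$ and $\sum_iV_{ni}=1$. We allow the weights to be measurable functions of $x,X_1,\dots,X_n$.

Devroye [2] proved almost sure convergence at $\mu$-almost every $x$ for bounded $Y$, and Chen [3] relaxed the assumptions on the weights. Chen's conditions, as given in [4], are the following.

(B1) $Y$ is bounded.

(B2) For some positive integers $k=k_n$ with $k/n\to0$ and $(\log n)/k\to0$,

$$\sum_{i>k}V_{ni}\to0\quad\text{and}\quad(\log n)\sum_{i\le k}V_{ni}^2\to0\qquad\text{a.s.}$$

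(B3) $C(\varepsilon)\to0$ a.s. as $\varepsilon\to0$, where $C(\varepsilon)=\sup_n\max\{\sum_{i\in J}V_{ni}:|J|\le\varepsilon k_n\}$.

Zheng [4] extended the result to censored responses. Let $t_1,t_2,\dots$ be i.i.d. with a continuous distribution function $G$, and independent of the pairs $(X_i,Y_i)$. The data are $X_i$, $Z_i=\min(Y_i,t_i)$ and $\delta_i=I(Y_i<t_i)$. With $\tau$ the essential supremum of $Y$, we assume throughout that

$$G(\tau)<1.\tag{2}$$

Zheng replaces $Y_i$ by

$$Y_i^*=\delta_i\varphi_1(Z_i,G)+(1-\delta_i)\varphi_2(Z_i,G),$$

where the Borel functions $\varphi_j(\cdot,G)$ satisfy, for $y$ in the range of $Y$,

$$[1-G(y)]\varphi_1(y,G)+\int_{-\infty}^y\varphi_2(u,G)\,dG(u)=y.\tag{3}$$

For $Y\ge0$, an example is the choice $\varphi_1(u,G)=\max(u,0)/(1-G(u))$, $\varphi_2=0$ of Koul, Susarla and Van Ryzin [5]. The left side of (3) is the mean of $Y_i^*$ given $X_i$ and $Y_i=y$. Therefore

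$$E(Y_i^*|X_i)=m(X_i).\tag{4}$$

The main result of [4], Theorem 2 below, concerns unknown $G$. Its proof there divides the error into six sums. Three are handled by quoting Chen. The others use a moment inequality of Tao and Cheng [6], a further cut in the upper tail of the $Z_i$, and the consistency of the Kaplan–Meier estimator. The proof below quotes none of these results and needs no cut.

The ideas we use have earlier sources. Differentiation of measures enters as in Devroye [2]. The conditional independence of the $k$ nearest neighbors, given the next one, is known from Kaufmann and Reiss [7]. The closest argument is that of Chaudhuri and Dasgupta [8], who combine this independence with Hoeffding's inequality for equal weights, modeling ties by auxiliary uniform variables. We work with (1) directly, and pass to general weights by one use of Markov's inequality. For the integrated error, Kohler, Máthé and Pintér [9] also reduce censored regression to the uncensored case.

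Besides the strong law of large numbers, the Glivenko–Cantelli theorem and the Borel–Cantelli lemma, we need two classical facts. The first is Hoeffding's inequality [10]. If $\xi_1,\dots,\xi_k$ are independent, each with values in an interval of length $2M$, and $c_1,\dots,c_k$ are constants, then

$$P\Big(\Big|\sum c_i(\xi_i-E\xi_i)\Big|>2M\sqrt{(\log n)\textstyle\sum c_i^2}\Big)\le\frac2{n^2}.\tag{5}$$

The second is the Lebesgue–Besicovitch differentiation theorem [11, §§2.8–2.9], applied to a bounded Borel version of $m$. It says that $\mu$-almost every $x$ lies in the support of $\mu$ and satisfies

$$\omega(r):=\sup_B\frac1{\mu(B)}\int_B|m-m(x)|\,d\mu\to0\qquad(r\to0).\tag{6}$$

Here $B$ runs over the balls of positive measure with center $x$ and radius at most $r$, and $\sup\emptyset=0$. The balls may be closed or open, since an open ball is an increasing union of closed ones.

We begin with known $G$, and put $m_n^*(x)=\sum_{i=1}^nV_{ni}Y^*_{R_i}$.

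**Theorem 1** Assume (B1)–(B3) and (3), and let $Y_1^*$ be bounded. Then $m_n^*(x)\to m(x)$ a.s. for $\mu$-almost every $x$.

**Proof** Let $M$ bound $|Y_1^*|$ and $|m|$. Fix $x$ in the support of $\mu$ satisfying (6), and take $n$ so large that $k<n$. We have

$$|m_n^*(x)-m(x)|\le\Big|\sum_{i\le k}V_{ni}\big(Y_{R_i}^*-m(X_{R_i})\big)\Big|+\sum_{i\le k}V_{ni}|m(X_{R_i})-m(x)|+2M\sum_{i>k}V_{ni}.\tag{7}$$

The last term tends to zero a.s. by (B2).

Given $X_1,\dots,X_n$, the ranks and weights are fixed, and by (4) the $Y_i^*$ are independent with means $m(X_i)$. By (5) and the Borel–Cantelli lemma, the first term of (7) is a.s. eventually at most $2M\big((\log n)\sum_{i\le k}V_{ni}^2\big)^{1/2}$. This tends to zero by (B2).

For the middle term, put

$$\Delta_n=\frac1k\sum_{i\le k}|m(X_{R_i})-m(x)|,\qquad\rho_n=\|X_{R_{k+1}}-x\|.$$

Condition on the unordered set $N=\{R_1,\dots,R_k\}$ and on the $X_j$ with $j\notin N$. This fixes $R_{k+1}$ and $\rho_n$. The only constraint on the remaining points is that each $i\in N$ precede $R_{k+1}$ in (1). This means $X_i\in B_i$, where $B_i$ is the ball with center $x$ and radius $\rho_n$, closed if $i<R_{k+1}$ and open if $i>R_{k+1}$.

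Since the constraint is a product event, the $X_i$, $i\in N$, are conditionally independent with laws $\mu(\cdot\,|B_i)$. In particular, each $|m(X_i)-m(x)|$ has conditional mean at most $\omega(\rho_n)$. By (5) with $c_i=1/k$ and the Borel–Cantelli lemma, a.s. for all large $n$,

$$\Delta_n\le\omega(\rho_n)+2M\sqrt{(\log n)/k}.$$

By the strong law, any fixed ball of positive radius about $x$ eventually contains more than $k=o(n)$ sample points. Thus $\rho_n\to0$, and so $\Delta_n\to0$, a.s.

By Markov's inequality, at most $k\sqrt{\Delta_n}$ of the $k$ numbers $|m(X_{R_i})-m(x)|$ exceed $\sqrt{\Delta_n}$. Hence the middle term of (7) is at most

$$\sqrt{\Delta_n}+2M\,C(\sqrt{\Delta_n}),$$

which tends to zero a.s. by (B3). ∎

When $G$ is unknown, it is estimated by the product-limit formula of Kaplan and Meier [12]:

$$1-\hat G_n(u)=\prod_{i\le n:\ Z_i\le u,\ \delta_i=0}\Big(1-\frac1{N_i}\Big),\qquad N_i=\#\{j\le n:Z_j\ge Z_i\}.$$

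Since $G$ is continuous, a censored observation is a.s. tied with no other. As in [4], the number $\gamma=G(\tau)$ is supposed known. Let $\widetilde G_n$ be a distribution function with

$$\widetilde G_n(u)=\min(\hat G_n(u),\gamma)\qquad(u\le\tau).$$

This is the truncation of [4], which we continue to the right of $\max Z_i$ where [4] leaves it unspecified. Define

$$\hat Y_i^*=\delta_i\varphi_1(Z_i,\widetilde G_n)+(1-\delta_i)\varphi_2(Z_i,\widetilde G_n),\qquad\hat m_n^*(x)=\sum_{i=1}^nV_{ni}\hat Y_{R_i}^*.$$

The pairs in Zheng's class $\widetilde K_C^*$ satisfy (3) and the following two conditions, in which $j=1,2$ and $G'$ ranges over distribution functions.

(K1) For every $s$ and every $b<1$, $\varphi_j(u,G')$ is bounded uniformly over $u\le s$ and $G'(s)\le b$.

(K2) If $G(s)<1$, then $\sup_{u\le s}|\varphi_j(u,G')-\varphi_j(u,G)|\to0$ as $\sup_{u\le s}|G'(u)-G(u)|\to0$.

**Theorem 2** Assume (B1)–(B3), (2), (3), (K1) and (K2). Then $\hat m_n^*(x)\to m(x)$ a.s. for $\mu$-almost every $x$.

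**Proof** Since $Z_i\le\tau$ a.s., (2) and (K1) show that $Y_1^*$ is bounded, so Theorem 1 applies. The weights are nonnegative and sum to one, so

$$|\hat m_n^*(x)-m_n^*(x)|\le\max_{j=1,2}\ \sup_{u\le\tau}|\varphi_j(u,\widetilde G_n)-\varphi_j(u,G)|.$$

By (K2) with $s=\tau$, it is enough to prove

$$\sup_{u\le\tau}|\widetilde G_n(u)-G(u)|\to0\qquad\text{a.s.}\tag{8}$$

Put $S(z)=P(Z_1\ge z)=P(Y\ge z)[1-G(z)]$. Fix $u<\tau$, so that $S(u)>0$. The Glivenko–Cantelli theorem gives $\max_{i\le n}|N_i/n-S(Z_i)|\to0$ a.s. Hence

$$-\log\Big(1-\frac1{N_i}\Big)=\frac{1+o(1)}{nS(Z_i)}$$

uniformly over the $i\le n$ with $Z_i\le u$. By the strong law, a.s.,

$$-\log[1-\hat G_n(u)]=\frac{1+o(1)}n\sum_{i=1}^n\frac{(1-\delta_i)I(Z_i\le u)}{S(Z_i)}\ \to\ \int_{-\infty}^u\frac{P(Y\ge z)}{S(z)}\,dG(z)=-\log[1-G(u)].$$

As $G(u)\le\gamma$, it follows that a.s. $\widetilde G_n(u)\to G(u)$ for all rational $u<\tau$.

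Given $\varepsilon>0$, choose rationals $u_1<\dots<u_l<\tau$ that divide $(-\infty,\tau]$ into intervals on each of which $G$ increases by at most $\varepsilon$. On $(-\infty,\tau]$ the function $\widetilde G_n$ is nondecreasing and, because of the truncation, lies between $G(-\infty)=0$ and $G(\tau)=\gamma$. Therefore

$$\sup_{u\le\tau}|\widetilde G_n(u)-G(u)|\le\varepsilon+\max_{p\le l}|\widetilde G_n(u_p)-G(u_p)|,$$

and (8) follows. ∎

The consistency of $\hat G_n$ is classical; see Földes and Rejtő [13] and, for a much stronger result, Stute and Wang [14]. We included the standard logarithmic calculation to keep the proof complete. The last step is Pólya's monotonicity argument, which the truncation carries all the way to $\tau$.

Two remarks, not needed for the proofs above, compare our hypotheses with the wording of [4].

**Remark 1** In [4], $\gamma$ is the value of $G$ at the supremum over $x$ of the right endpoints of the conditional laws of $Y$. These laws are determined only for almost every $x$, and the essential supremum of their endpoints is $\tau$. A literal supremum could give a larger $\gamma$. This case is also covered: Theorem 2 holds for every constant $\gamma\in[G(\tau),1)$ provided $P(Y=\tau)=0$, which is true in [4] because the conditional laws are there assumed continuous.

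Indeed, for rational $s<\tau$, the argument above with $u_l=s$ gives $\sup_{u\le s}|\widetilde G_n(u)-G(u)|\to0$ a.s. By (K2), $\hat Y_i^*-Y_i^*\to0$ uniformly over the $i\le n$ with $Y_i\le s$. By (K1), all the differences are bounded by a constant $D$ independent of $s$. The proof of Theorem 1 applies to any bounded response, in particular to $I(Y_i>s)$. So for $\mu$-almost every $x$,

$$\limsup_{n}|\hat m_n^*(x)-m_n^*(x)|\le D\,P(Y>s\,|\,X=x)\qquad\text{a.s.}$$

Now let $s\uparrow\tau$.

**Remark 2** In Theorem 1 of [4], the boundedness of $Y_1^*$ is inferred from the continuity of $\varphi_1$ and $\varphi_2$. This is valid when $t_1$ is bounded below, as it is for lifetimes. Otherwise continuity alone does not give consistency, which is why our Theorem 1 assumes boundedness explicitly.

For a counterexample, let $X$ be uniform on $[0,1]$ and $Y=0$. Let $G(u)=\frac12(1-u)^{-3/2}$ for $u\le0$, with $G<1$ everywhere. Take $\varphi_2(u)=u$ and solve (3) for $\varphi_1$. Then $Y_i^*=2$ if $t_i>0$, and $Y_i^*=t_i$ otherwise. Use equal weights on $k=\lceil\log^2(n+1)\rceil$ neighbors, so that (B1)–(B3) hold.

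Let $A_n$ be the event that $X_n$ is among the $k$ nearest of $X_1,\dots,X_n$ to $x$ and that $t_n<-3k$. Sequential ranks are independent, so the $A_n$ are independent. Their probabilities $(k/n)G(-3k)$ are of order $1/(n\log n)$, so a.s. infinitely many occur. On $A_n$ we have $m_n^*(x)<-1$, whereas $m=0$. Theorem 2 is unaffected, since (K1) supplies the bound.
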